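\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}

\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hh}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Separating Kernels and Nuclear Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reproducing kernel is completely separating if every closed set is a common zero set of functions in its Hilbert space. For such kernels the support of any distribution can be recovered from an integral operator. We determine the abelian topological groups whose topology is induced by a completely separating translation invariant kernel: they are exactly the metrizable nuclear groups in the sense of Banaszczyk. No convexity or duality assumption is made, and translation invariance can be replaced by uniformity. In particular, such kernels exist on spaces of smooth functions, and on no infinite dimensional normed space. On a Hilbert space we also compute, up to an absolute constant, the best separation that a Lipschitz kernel can achieve. It is the inverse of a Hilbert--Schmidt norm.
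\end{abstract}

\tableofcontents

\section{Introduction}

In this paper we study which data spaces admit kernels able to describe arbitrary closed sets. The question comes from the approach to support estimation of De Vito, Rosasco and Toigo \cite{DRT}. They call a reproducing kernel Hilbert space $\hh$ \emph{completely separating} if, for each closed set $C$ and each $x\notin C$, some $f\in\hh$ vanishes on $C$ and not at $x$. Here ``closed'' refers to the metric $d_K$ defined by the kernel. Under this condition the support of every distribution is determined by the null space of the integral operator, and it can be estimated by spectral regularization.

The theory in \cite{DRT} is developed on abstract spaces, and its authors ask whether completely separating kernels exist. They answer positively on $\R^d$, by a sufficient condition on the Fourier transform which covers the Abel kernel. Their argument needs the Lebesgue measure. It says nothing about data such as curves or sequences, or about the behaviour of separation as the dimension grows.

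Some uniformity has to be imposed for the question to be meaningful. On any separable metric space one can take continuous $g_j$ with values in $[0,1]$, such that the sets $\{g_j>0\}$ form a base, and then $\sum_j2^{-j}g_j(x)g_j(y)$ is completely separating. Such a kernel may separate arbitrarily badly as the point moves, so that no threshold works everywhere. We therefore consider translation invariant kernels on abelian groups, and more generally kernels which are continuous and separating uniformly in the point. In this setting we give a complete answer.

The paper has two parts. In the first, Section~\ref{sec:basic} states the characterization and Section~\ref{sec:build} constructs the kernels. The second part is devoted to the converse. In Section~\ref{sec:sums} we derive combinatorial consequences of separation, and in Section~\ref{sec:nuclear} we deduce nuclearity from them. Section~\ref{sec:disc} contains some further discussion, and three general lemmas are proved in the Appendix. We begin with an overview of the results and of the related literature.

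\subsection{Summary of main results}

Nuclear groups were introduced by Banaszczyk \cite{Ban91} in the study of Pontryagin duality. The class contains all locally compact abelian groups and all nuclear locally convex spaces, and it is stable under subgroups, Hausdorff quotients and products. Its definition does not involve kernels. Our main result, Theorem~\ref{main} with Corollary~\ref{cor:main}, states that for an abelian topological group $G$
\[
\begin{array}{c}\text{the topology of $G$ is induced by a completely}\\ \text{separating translation invariant kernel}\end{array}
\quad\Longleftrightarrow\quad \text{$G$ is metrizable and nuclear.}
\]
Such kernels therefore exist on $\R^{\mathbb N}$, on the Schwartz space, on the smooth functions on a compact manifold, and on all their subgroups and Hausdorff quotients. They do not exist on infinite dimensional normed spaces, or on topological vector spaces which are not locally convex.

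Theorem~\ref{main} also shows that nothing is gained by dropping invariance, as long as continuity and separation are uniform. Moreover, if separation is possible at all scales, then it can be achieved by positive definite functions with small support.

The main difficulty is necessity, since an abstract group has no scalar multiplication, no volume and, a priori, no continuous characters. The proof has three steps.
\begin{itemize}
\item[-] Separation forces a weighted balancing property: any finite list of small elements has a small signed sum involving a fixed fraction of the total weight (Proposition~\ref{balance}).
\item[-] Together with a shattering argument, this gives slow growth: for every neighbourhood $U$ and $\alpha>0$ there is a neighbourhood $V$ whose $M$-fold sumset is covered by $\exp(M^\alpha)$ translates of $U$, for all $M$ (Proposition~\ref{growth}).
\item[-] Applying the balancing property to random walks of all dyadic lengths at once, we show that spectral measures are carried by continuous characters (Proposition~\ref{bochner}). These characters provide the linear structure required by nuclearity.
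\end{itemize}

On a Hilbert space the first step gives a sharp quantitative statement. Consider the distance from $K_x$ to the span of the $K_y$ with $\nor{A(x-y)}\ge1$, where $A$ is a bounded operator, and take the infimum over $x$. Theorem~\ref{HS} shows that the best ratio between this quantity and the Lipschitz constant of $x\mapsto K_x$, over all normalized kernels, is of order $1/\nor{A}_{\mathcal S_2}$. Here $\nor{\cdot}_{\mathcal S_2}$ is the Hilbert--Schmidt norm. At resolution $\delta$ in $\R^d$ the best ratio is thus of order $\delta/\sqrt d$.

\subsection{State of the art}

{\bf Support estimation with kernels}. The existence results in \cite{DRT} concern $\R^d$ and finite products. The error analysis of the resulting estimators was sharpened in \cite{RCR}, where separation is taken as a hypothesis.\\
{\bf Universal and characteristic kernels}. On locally compact abelian groups, universality is described by the support of the spectral measure \cite{CDTU}. Characteristic kernels meet no obstruction in infinite dimension: the Gaussian and Abel kernels are characteristic on every separable Hilbert space \cite{ZGD}. Our result shows that complete separation behaves differently.\\
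{\bf Positive definite functions and random fields}. On a locally compact abelian group, convolution squares give positive definite functions with small support \cite{Rudin}. For Gaussian fields on $\R^d$, quantitative separation is known as strong local nondeterminism \cite{Pitt}. On an infinite dimensional Hilbert space, Schoenberg's theorem \cite{Sch} rules out continuous \emph{radial} kernels with bounded support, and L\'evy \cite{Levy} discovered that his Brownian motion is deterministic. These facts rely on rotation invariance.\\
{\bf Nuclearity}. Mityagin \cite{Mit} characterized nuclear spaces by metric entropy. Minlos \cite{Min} proved Bochner's theorem for them, and Banaszczyk extended it to nuclear groups, see \cite{Aus,Ban91}. Propositions~\ref{growth} and~\ref{bochner} obtain properties of these two kinds from separation alone. For locally convex spaces, a link between balancing of vectors and nuclearity appears in the work on rearrangements of series \cite{Ban91,Ban93}. We do not know of an earlier characterization of nuclearity by separation, even for locally convex spaces.\\
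{\bf Combinatorial tools}. We use the notion of partial colouring \cite{Beck}, a discrete uncertainty principle in the spirit of \cite{DS}, the Sauer--Shelah lemma \cite{Sauer,Shelah}, and the arguments with dissociated sets and Riesz products of Rudin and Chang \cite{Chang}. Lemma~\ref{condition} is related to the dual Sudakov inequality \cite{PT} and to decorrelation by conditioning \cite{RT}.

\section{Kernels, Margins and Nuclear Groups}\label{sec:basic}

Throughout, $G$ is a Hausdorff abelian topological group, and \emph{neighbourhood} means symmetric neighbourhood of $0$. For $A\subset G$ we write $kA=A+\dots+A$ for the $k$-fold sumset, and $N(A,U)$ for the least number of translates of $U$ covering $A$. For a list $x=(x_1,\dots,x_k)$ in an abelian group we set
\[
Q(x)=\Big\{\sum_i s_ix_i\ \Big|\ s_i\in\{0,1\}\Big\},\qquad \Sigma(x)=\Big\{\sum_i s_ix_i\ \Big|\ s_i\in\{0,\pm1\}\Big\}.
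\]
Given a symmetric set $W\ni0$, the list is \emph{$W$-dissociated} if $\sum_is_ix_i\notin W$ for all nonzero $s\in\{0,\pm1\}^k$. Directly from the definition,
\begin{equation}\label{maximal}
A\subset W+\Sigma(x)\qquad\text{if $x$ is a maximal $W$-dissociated list in $A$.}
\end{equation}

\subsection{The margin of a kernel}

A kernel is a real symmetric function $K$ of positive type on $G\times G$. It is \emph{normalized} if $K(x,x)=1$ for all $x$. We denote by $\hh$ its reproducing kernel Hilbert space, and put $K_x=K(\cdot,x)$ and $d_K(x,y)=\nor{K_x-K_y}$. For $C\subset G$, let $\hh_C$ be the closed span of $\{K_y\mid y\in C\}$. A function $f\in\hh$ vanishing on $C$ and not at $x$ exists if and only if $K_x\notin\hh_C$. As in \cite{DRT}, a completely separating kernel is required to make $d_K$ a metric.

\begin{defn}
The margin of $K$ at a neighbourhood $U$ is
\[
\gamma_K(U)=\inf_{x\in G}\dist\big(K_x,\hh_{G\setminus(x+U)}\big).
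\]
\end{defn}

We call $K$ \emph{uniformly continuous} if $x\mapsto K_x$ is so, and \emph{invariant} if $K(x,y)=\psi(x-y)$. For an invariant kernel the distance above does not depend on $x$. If the kernel is also normalized, then $d_K(x,0)^2=2(1-\psi(x))$, and hence
\begin{equation}\label{gap}
1-\psi(x)\ge\gamma_K(U)^2/2\qquad\forall x\notin U .
\end{equation}

Let $\Gamma$ be the compact group of \emph{all} characters of $G$, continuous or not. By Bochner's theorem for the discrete group $G$, a normalized invariant kernel has a \emph{spectral measure}. This is a Radon probability $\nu$ on $\Gamma$ with $\psi(x)=\int\chi(x)\,d\nu(\chi)$. Writing $\hat x(\chi)=\chi(x)$, we have $\scal{\hat x}{\hat y}_{L^2(\nu)}=K(x,y)$. Thus $K_x\mapsto\hat x$ extends to a real linear map of $\hh$ into $L^2(\nu)$ which preserves scalar products.

\begin{lem}\label{average}
For each normalized kernel $K$ there is a normalized invariant kernel $K'$ such that $\gamma_{K'}(U)\ge\gamma_K(U)$ for all $U$, and $d_{K'}(x,0)\le\sup_zd_K(z+x,z)$ for all $x$.
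\end{lem}
\begin{proof}
Let $K'(x,y)$ be the value of an invariant mean on the bounded function $z\mapsto K(z+x,z+y)$. For every finite linear combination, $\nor{\sum_jc_jK'_{x_j}}^2$ is the mean of $z\mapsto\nor{\sum_jc_jK_{z+x_j}}^2$. This gives positivity and both inequalities.
\end{proof}

\subsection{Nuclear groups}

Let $p,q$ be pre-Hilbert seminorms on a real vector space, with $q$ bounded by a multiple of $p$, and let $B_p,B_q$ be their closed unit balls. We denote by $s_k(p,q)$ the $k$-th singular value of the canonical operator from the Hilbert space defined by $p$ to the one defined by $q$. It is the $k$-th Kolmogorov diameter of $B_p$ with respect to $B_q$.

\begin{defn}[Banaszczyk]\label{def:nuclear}
The group $G$ is nuclear if, for each neighbourhood $U$, each $c>0$ and each integer $m\ge1$, there are a real vector space $E$, pre-Hilbert seminorms $p,q$ on $E$, a subgroup $\Lambda\subset E$ and a homomorphism $\varphi:\Lambda\to G$ such that
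\[
s_k(p,q)\le ck^{-m}\ \ \forall k\ge1,\qquad\varphi(\Lambda\cap B_p)\text{ is a neighbourhood},\qquad\varphi(\Lambda\cap B_q)\subset U .
\]
\end{defn}

The same class is obtained with symmetric convex sets in place of $B_p$ and $B_q$. A topological vector space is a nuclear group if and only if it is a nuclear locally convex space. For these facts see \cite[\S\S2, 7, 8]{Ban91}.

\subsection{A Characterization of Nuclear Groups}

\begin{thm}\label{main}
For a Hausdorff abelian topological group $G$, the following are equivalent:
\begin{enumerate}[i)]
\item $G$ is nuclear;
\item for each neighbourhood $U$ there is a continuous real positive definite function $\psi$ with $\psi(0)=1$ and $\psi=0$ outside $U$;
\item for each neighbourhood $U$ there is a continuous normalized invariant kernel with $\gamma_K(U)>0$;
\item for each neighbourhood $U$ there is a uniformly continuous normalized kernel with $\gamma_K(U)>0$.
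\end{enumerate}
\end{thm}

The proof occupies Sections~\ref{sec:build}--\ref{sec:nuclear}. We first derive the statement on complete separation.

\begin{cor}\label{cor:main}
If $K$ is a completely separating invariant kernel on an abelian group $G$, then $(G,d_K)$ is a nuclear group. Conversely, the topology of every metrizable nuclear group is induced by such a kernel.
\end{cor}
\begin{proof}
Up to a constant factor, $K$ is normalized. The invariant metric $d_K$ makes $G$ a topological group on which $K$ is continuous. Since $\hh$ separates $0$ from the complement of each open neighbourhood, item iii) holds.

Conversely, let $(U_j)_{j\ge1}$ be a base of neighbourhoods, take $\psi_j$ as in ii) for $U_j$, and set $K(x,y)=\sum_j2^{-j}\psi_j(x-y)$. This kernel is continuous and $d_K(x,0)^2\ge2^{1-j}$ for $x\notin U_j$, so $d_K$ induces the topology. The Hilbert space of a sum of kernels contains that of each summand. Hence all the functions $\psi_j(\cdot-x)$ lie in $\hh$, and they separate points from closed sets.
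\end{proof}

\section{Building Kernels with Small Support}\label{sec:build}

For $\eta>0$ let $g(t)=\sqrt{2\eta}\cos(\pi\eta t)$ if $\abs t\le1/(2\eta)$, and $g(t)=0$ otherwise. Then $\nor g_2=1$, $\nor{g'}_2=\pi\eta$ and $\int gg'=0$. The function $H(t)=g(t_1)\cdots g(t_d)$ is therefore a unit vector of $L^2(\R^d)$ with orthogonal partial derivatives, so that
\begin{equation}\label{cosine}
\nor{H(\cdot+y)-H}_2\le\nor{y\cdot\nabla H}_2=\pi\eta\nor y\qquad\forall y\in\R^d .
\end{equation}
This bound does not depend on $d$, and $H$ can serve as a local substitute for the Haar measure.

\begin{prop}\label{build}
A nuclear group satisfies item ii) of Theorem~\ref{main}.
\end{prop}
\begin{proof}
Fix $U$, let $\eta=1/5$, and apply Definition~\ref{def:nuclear} with $c=1/10$ and $m=1$. Then $\sum_ks_k(p,q)^2\le\eta^2$. Put $V=\varphi(\Lambda\cap B_p)$.

Let $F=\{a_1,\dots,a_d\}\subset\Lambda\cap B_p$. On $\R^d$, with standard basis $(e_i)$, define
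\[
p'(t)^2=p\Big(\sum_it_ia_i\Big)^2+\sum_it_i^2,\qquad q'(t)=q\Big(\sum_it_ia_i\Big).
\]
Then $p'(e_i)\le\sqrt2$ and $\sum_ks_k(p',q')^2\le\eta^2$. Form $H$ in $p'$-orthonormal coordinates which diagonalize $q'$, and normalize it in $L^2(\R^d)$. We have $q'\le1/2$ on the support of $H$, and $\nor{H(\cdot+e_i)-H}_2\le\sqrt2\,\pi\eta$ by \eqref{cosine}.

For $z\in\Z^d$ let $\varphi_F(z)=\varphi(\sum_iz_ia_i)$. Define a unit vector $h\in L^2([0,1]^d;\ell^2(G))$ by
\[
h(t,x)=\Big(\sum_{\varphi_F(z)=x}H(t+z)^2\Big)^{1/2},
\]
and let $\psi_F(x)=\scal{h(\cdot,\cdot+x)}{h}$. This function is real and positive definite, with $\psi_F(0)=1$. If $\psi_F(x)\ne0$, then $x=\varphi_F(z-z')$ with $q'(z-z')\le1$, so $x\in U$. By the triangle inequality in $\ell^2$, translation by $\varphi(a_i)$ moves $h$ by at most $\nor{H(\cdot+e_i)-H}_2$. Hence $\psi_F(\varphi(a_i))\ge1-\pi^2\eta^2>1/2$. A pointwise cluster point of the net $(\psi_F)$ is then a positive definite function $\psi_0$ with $\psi_0(0)=1$, which vanishes outside $U$ and is at least $1/2$ on $V$.

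It remains to obtain continuity, and we do so by extracting the continuous part as in \cite{dLG}. Let $K(x,y)=\psi_0(x-y)$, and let $\pi_x$ be the isometry of $\hh$ with $\pi_xK_y=K_{x+y}$. For a neighbourhood $W\subset U\cap V$, let $D_W$ be the closed convex hull of $\{K_x\mid x\in W\}$ and $\xi_W$ its element of least norm. Then
\[
\nor{\zeta-\xi_W}^2\le\nor\zeta^2-\nor{\xi_W}^2\qquad\forall\zeta\in D_W .
\]
The norms $\nor{\xi_W}\le1$ increase as $W$ shrinks, so $\xi_W$ converges to some $\xi\in\bigcap_WD_W$. We have $\xi\ne0$ because $\scal\xi{K_0}\ge1/2$. If $2W'\subset W$ and $x\in W'$, both $\xi$ and $\pi_x\xi$ belong to $D_W$, whence $\nor{\pi_x\xi-\xi}^2\le4(\nor\xi^2-\nor{\xi_W}^2)$. Thus $\psi(x)=\scal{\pi_x\xi}\xi/\nor\xi^2$ is continuous. It vanishes outside $3U$, since $\xi\in\hh_U$. As $U$ is arbitrary, the claim follows.
\end{proof}

\section{Separating Kernels and Signed Sums}\label{sec:sums}

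Every function on $\{\pm1\}^d$ is a combination of the monomials $\eps_S=\prod_{i\in S}\eps_i$. Let $P_d$ be the orthogonal projection onto the span of those with $\abs S\le d/25$. The entropy bound on binomial sums gives
\begin{equation}\label{binomial}
\sum_{i\le d/25}\binom di\le2^{d/4}.
\end{equation}
Each coefficient of a function $h$ is at most $2^{-d}\abs{\operatorname{supp}h}\,\nor h_\infty$ in modulus, and so
\begin{equation}\label{uncertainty}
\nor{P_dh}_\infty\le2^{-3d/4}\,\abs{\operatorname{supp}h}\,\nor h_\infty .
\end{equation}

\subsection{A weighted balancing property}

\begin{prop}\label{balance}
There is an absolute constant $C_0$ with the following property. Let $K$ be a normalized invariant kernel, $U$ a neighbourhood, and $v_1,\dots,v_n\in G$ with $C_0\max_id_K(v_i,0)<\gamma_K(U)$. Then for all weights $p_1,\dots,p_n\ge0$ there are $s_i\in\{0,\pm1\}$ such that
\begin{equation}\label{colouring}
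\sum_is_iv_i\in U\qquad\text{and}\qquad\sum_ip_i\abs{s_i}\ge\frac1{100}\sum_ip_i .
\end{equation}
\end{prop}
\begin{proof}
We may assume $\sum_ip_i=1$, and we write $p(S)=\sum_{i\in S}p_i$. We shall build a bounded function on $\{\pm1\}^n$ which equals $1$ near $(1,\dots,1)$ and contains only monomials of large weight.

For $d\ge1$ let $B\subset\{\pm1\}^d$ be the set of points with at most $d/25$ negative entries. By \eqref{binomial} and \eqref{uncertainty}, $\nor{P_dh}_\infty\le2^{-d/2}\nor h_\infty$ whenever $h$ is supported in $B$. A Neumann series gives such an $h$ with $h-1_BP_dh=1_B$ and $\nor h_\infty\le4$. The function $A=h-P_dh$ then satisfies
\begin{equation}\label{block}
P_dA=0,\qquad A=1\text{ on }B,\qquad\abs A\le4\cdot2^{-d/2}\text{ outside }B .
\end{equation}

For $j\ge1$ put $I_j=\{i\mid2^{-j}<p_i\le2^{1-j}\}$, and let $\mathcal J$ be the set of $j$ with $\abs{I_j}\ge\max\{1,j-4\}$. The remaining blocks have total weight at most $\sum_{j\ge6}(j-5)2^{1-j}=1/8$. Note that
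\begin{equation}\label{share}
p(S)\ge p(I_j)/50\qquad\text{if }S\subset I_j\text{ and }\abs S>\abs{I_j}/25 .
\end{equation}
For $j\in\mathcal J$ let $A_j$ be the function \eqref{block} in the variables indexed by $I_j$. Define
\[
Z=\sum_J\ \prod_{j\in J}A_j\prod_{j\in\mathcal J\setminus J}(1-A_j),
\]
where $J$ runs over the subsets of $\mathcal J$ with $\sum_{j\in J}p(I_j)\ge1/2$. This function has three properties.

First, $\abs Z\le\prod_{j\in\mathcal J}(\abs{A_j}+\abs{1-A_j})\le\prod_{j\ge1}(1+32\cdot2^{-j/2})=:C$.

Second, the $A_j$ depend on disjoint sets of variables. By \eqref{block} and \eqref{share}, every monomial $\eps_S$ occurring in $Z$ therefore has $p(S)\ge1/100$.

Third, suppose that the blocks with $A_j(\eps)=1$ have total weight at least $1/2$. Then all the subsets $J$ omitted from the sum would contribute zero at $\eps$, so $Z(\eps)=\prod_j(A_j+1-A_j)=1$. Hence, if $Z(\eps)\ne1$, the blocks in $\mathcal J$ with $A_j(\eps)\ne1$ have weight at least $3/8$, and \eqref{share} gives $p(\{i\mid\eps_i=-1\})\ge1/200$. It follows that
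\[
\abs{1-Z(\eps)}^2\le100(1+C)^2\sum_ip_i(1-\eps_i)\qquad\forall\eps\in\{\pm1\}^n .
\]
Averaging over independent signs with prescribed means, we see by Jensen's inequality that the same bound holds on $[-1,1]^n$ for the multilinear polynomial $Z$.

Now let $z(\chi)=Z(\re\chi(v_1),\dots,\re\chi(v_n))$. Integrating against the spectral measure,
\[
\nor{\hat0-z}_{L^2(\nu)}\le C_0\max_id_K(v_i,0),\qquad C_0=\sqrt{50}\,(1+C).
\]
Since $2\re\chi(v)=\chi(v)+\chi(-v)$, the function $z$ is a real combination of the $\hat x$ with $x=\sum_is_iv_i$ and $\sum_ip_i\abs{s_i}\ge1/100$. If none of these $x$ were in $U$, the left hand side would be at least $\gamma_K(U)$, against the hypothesis.
\end{proof}

\subsection{A Special Case: Hilbert Spaces}

For a kernel on a real Hilbert space, let $\omega_K(r)=\sup\{d_K(x,y)\mid\nor{x-y}\le r\}$.

\begin{thm}\label{HS}
Let $A\ne0$ be a bounded operator on a real Hilbert space, with Hilbert--Schmidt norm $\nor A_{\mathcal S_2}\le+\infty$, and let $U=\{x\mid\nor{Ax}<1\}$.
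\begin{enumerate}[i)]
\item Every normalized kernel satisfies $\gamma_K(U)\le C_0\,\omega_K(r)$ for all $r>10/\nor A_{\mathcal S_2}$.
\item If $\nor A_{\mathcal S_2}<+\infty$, there is a normalized invariant kernel with $\gamma_K(U)=1$ and $\omega_K(r)\le\pi\nor A_{\mathcal S_2}\,r$ for all $r>0$.
\end{enumerate}
\end{thm}
\begin{proof}
In i) we may assume that $K$ is invariant, by Lemma~\ref{average}. Choose orthonormal vectors $e_1,\dots,e_n$ with $r^2\sum_i\nor{Ae_i}^2\ge100$. After a rotation within their span, the $Ae_i$ are orthogonal. Take $v_i=re_i$ and $p_i=\nor{Av_i}^2$. Then $\nor{A\sum_is_iv_i}^2=\sum_ip_i\abs{s_i}$, so \eqref{colouring} has no solution. The claim follows from Proposition~\ref{balance}.

For ii), take $\eta=\nor A_{\mathcal S_2}$ in the definition of $g$ and put $k=g*g$. Then $0\le k\le1$, $k(t)=0$ for $\abs t\ge1/\eta$, and $2(1-k(t))\le\pi^2\eta^2t^2$ by \eqref{cosine}. Let $(e_i)$ be an orthonormal basis of $(\ker A)^\perp$ made of eigenvectors of $A^*A$. The function $\psi(x)=\prod_ik(\scal x{e_i})$ is positive definite, and $2(1-\psi(x))\le\pi^2\eta^2\nor x^2$. If $\psi(x)\ne0$, then $\abs{\scal x{e_i}}<1/\eta$ for all $i$, and so $\nor{Ax}<1$.
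\end{proof}

For a ball of radius $\delta$ in $\R^d$ we have $\nor A_{\mathcal S_2}=\sqrt d/\delta$. A kernel which keeps a fixed margin at resolution $\delta$ must therefore vary by a fixed amount over distances of order $\delta/\sqrt d$.

\subsection{Cubes and products of random elements}

We now return to general groups.

\begin{assm}\label{S}
The group $G$ satisfies item iii) of Theorem~\ref{main}.
\end{assm}

The first lemma removes a fixed fraction of the generators of a cube, at the price of doubling the multiplicity of the others.

\begin{lem}\label{reduce}
Under Assumption~\ref{S}, for each neighbourhood $U$ there is a neighbourhood $V$ such that every list $v=(v_1,\dots,v_n)$ in $V$ has a sublist $v'$ of length at most $24n/25$ with
\[
Q(v)\subset y+U+2Q(v')\qquad\text{for some }y\in G .
\]
\end{lem}
\begin{proof}
Take a continuous normalized invariant kernel with $\gamma=\gamma_K(U)>0$, and an integer $n_0$ with $2^{n_0/2}>2/\gamma$. Choose $V$ such that $n_0V\subset U$ and $d_K(\cdot,0)\le\gamma/5$ on $V$. If $n\le n_0$, the empty sublist works. Assume $n>n_0$.

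For $\eps\in\{\pm1\}^n$ let $x_\eps=\sum_{\eps_i=-1}v_i$. With $a_i=(1+\hat v_i)/2$ and $b_i=(1-\hat v_i)/2$ we have
\[
\hat x_\eps=\prod_i(a_i+\eps_ib_i)=\sum_S\eps_Sw_S,\qquad w_S=\prod_{i\in S}b_i\prod_{i\notin S}a_i .
\]
Since $\abs{a_i}^2+\abs{b_i}^2=1$, we get $\sum_S\abs S\,\nor{w_S}^2=\sum_i\nor{b_i}^2\le n\gamma^2/100$, with norms in $L^2(\nu)$. Hence $\sum_{\abs S>n/25}\nor{w_S}^2\le\gamma^2/4$. By Parseval's identity there is $\tau\in\{\pm1\}^n$ such that
\begin{equation}\label{tail}
\Big\lVert\sum_{\abs S>n/25}\tau_Sw_S\Big\rVert\le\gamma/2 .
\end{equation}

By the definition of the margin there is $f\in L^2(\nu)$ with $\nor f=1/\gamma$, $\scal{\hat x_\tau}f=1$, and $\scal{\hat x}f=0$ for $x\notin x_\tau+U$. The function $h(\eps)=\scal{\hat x_\eps}f$ is bounded by $1/\gamma$ and supported in $\A=\{\eps\mid x_\eps\in x_\tau+U\}$. By \eqref{tail}, $\abs{P_nh(\tau)}\ge1/2$. Then \eqref{uncertainty} gives
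\[
\abs\A\ge\gamma\,2^{3n/4}/2>2^{n/4}.
\]
By \eqref{binomial} and the Sauer--Shelah lemma, $\A$ projects onto $\{\pm1\}^I$ for some set $I$ of more than $n/25$ coordinates. Let $v'=(v_i)_{i\notin I}$. Each $\eps$ agrees on $I$ with some $\eps'\in\A$, and then $x_\eps\in x_{\eps'}+\Sigma(v')\subset x_\tau+U+\Sigma(v')$. Finally, $\Sigma(v')$ is a translate of $2Q(v')$.
\end{proof}

The second lemma concerns random elements of $G$, which will always take finitely many values. Fix a continuous normalized invariant kernel $\psi(x-y)$ with spectral measure $\nu$.

\begin{defn}
A random element $X$ is $(\beta,s)$-concentrated if
\[
\PP\big(\re\scal{\hat X-\EE\hat X}{e}\ge\beta\big)\le e^{-s}\qquad\text{for all $e$ in the unit ball of $L^2(\nu)$.}
\]
\end{defn}

Any random element becomes concentrated after conditioning on an event which is not too small, see Lemma~\ref{condition}. In general, this says nothing about the total variance of $\hat X$. Under Assumption~\ref{S} it does, and the resulting bound is independent of the number of elements involved. This is the central step of the proof.

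\begin{lem}\label{product}
Under Assumption~\ref{S}, for each $\delta>0$ there is a neighbourhood $V$ with the following property. Let $X_1,\dots,X_N$ be random elements, each taking values in a translate of $V$. Suppose that $X_i$ is $(\beta_i,2i)$-concentrated, with $\sum_i\beta_i\le\delta$. Then
\[
\int_\Gamma\prod_{i=1}^N\abs{\EE\chi(X_i)}^2\,d\nu(\chi)\ge1-300\,\delta .
\]
\end{lem}
\begin{proof}
Let $U=\{\psi>1-\delta\}$. Apply Proposition~\ref{balance} to a second kernel, given by Assumption~\ref{S} for this $U$. We obtain a neighbourhood $V$ such that \eqref{colouring} is solvable for all lists in $2V$ and all weights.

Write $\mu_i(\chi)=\EE\chi(X_i)$. For $0\le i\le N$ set
\[
h_i=\prod_{j>i}\abs{\mu_j}^2,\qquad\psi_i(x)=\re\int h_i\,\hat x\,d\nu ,
\]
so that $\psi_N=\psi$ and $0\le h_{i-1}\le h_i\le1$. With $p_i=\psi_i(0)-\psi_{i-1}(0)\ge0$ we have
\begin{equation}\label{skip}
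\psi_i(x)\le\psi_{i-1}(x)+p_i\qquad\forall x\in G .
\end{equation}
We must show that $\sum_ip_i=1-\psi_0(0)\le300\delta$.

We choose $u_1,\dots,u_N\in2V$ one after the other, in such a way that
\begin{equation}\label{use}
\psi_i(x\pm u_i)\le\psi_{i-1}(x)+2\beta_i\qquad\forall x\in\Sigma(u_1,\dots,u_{i-1}).
\end{equation}
To do so, let $X,X'$ be independent copies of $X_i$. For fixed $x$,
\[
\psi_i(x+X-X')-\psi_{i-1}(x)=\re\scal{\hat X-\mu_i}{h_i\,\overline{\hat x}\,\hat X'}+\re\scal{\hat X'-\mu_i}{h_i\,\hat x\,\mu_i}.
\]
Each term is at least $\beta_i$ with probability at most $e^{-2i}$; for the first one, condition on $X'$. There are at most $3^{i-1}$ points $x$ to consider, and $2\cdot3^{i-1}e^{-2i}<1$. Hence some value $u_i$ of $X-X'$ satisfies \eqref{use} with the plus sign. The minus sign follows because the functions $\psi_i$ are even and $\Sigma(u_1,\dots,u_{i-1})$ is symmetric.

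Now let $s$ solve \eqref{colouring} for the list $(u_i)$ and the weights $(p_i)$. Going down from $i=N$ to $i=1$, apply \eqref{use} when $s_i\ne0$ and \eqref{skip} when $s_i=0$. We obtain
\[
1-\delta<\psi\Big(\sum_is_iu_i\Big)\le\psi_0(0)+\sum_{s_i=0}p_i+2\delta=1-\sum_ip_i\abs{s_i}+2\delta .
\]
Therefore $\sum_ip_i\le100\sum_ip_i\abs{s_i}\le300\delta$.
\end{proof}

\section{From Separation to Nuclearity}\label{sec:nuclear}

Assumption~\ref{S} is in force in the first two subsections. The letter $C$ denotes constants which may depend on the neighbourhoods and exponents already chosen, but not on the integers $j,k,n,M$.

\subsection{Growth of sumsets}

\begin{prop}\label{growth}
For each neighbourhood $U$ and each $\alpha>0$ there is a neighbourhood $V$ such that
\[
N(MV,U)\le\exp(M^\alpha)\qquad\forall M\ge1 .
\]
\end{prop}

We first prove the bound with a large exponent. We then put it in a form which can be iterated.

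\begin{lem}\label{seven}
For each neighbourhood $U$ there is a neighbourhood $V$ with $\log N(MV,U)\le CM^7$ for all $M\ge1$.
\end{lem}
\begin{proof}
Take a continuous normalized invariant kernel with $\gamma=\gamma_K(U)>0$. Let $V$ be given by Lemma~\ref{product} for this kernel and $\delta=\gamma^2/5000$. It is enough to bound the size of a finite set $F\subset MV$ whose distinct points have differences outside $U$, since the translates of $U$ by a maximal such set cover $MV$.

Fix a decomposition of each point of $F$ as a sum of $M$ elements of $V$. A uniform random point of $F$ is then $Y=Y_1+\dots+Y_M$, with $Y_j\in V$. Put $L=\lceil M/\delta\rceil$ and $N=LM$. By Lemma~\ref{condition} there is $\A\subset F$ with
\[
\abs\A\ge\abs F\exp(-8MN^3/\delta^2)\ge\abs F\exp(-CM^7)
\]
such that, conditionally on $Y\in\A$, each $Y_j$ is $(\delta/N,2N)$-concentrated. We work with this conditional law, and show that $\abs\A=1$.

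Let $\mu_j(\chi)=\EE\chi(Y_j)$. Apply Lemma~\ref{product} to the list in which each $Y_j$ is repeated $L$ times. By Markov's inequality, $\prod_j\abs{\mu_j}^{2L}\ge1/2$ outside a set of $\nu$-measure at most $600\delta$. For such $\chi$ we have $\sum_j(1-\abs{\mu_j(\chi)}^2)\le1/L$. If $Y'$ is an independent copy of $Y$, it follows that
\[
\EE\big(1-\re\chi(Y-Y')\big)\le\frac M2\sum_j\EE\abs{\chi(Y_j)-\chi(Y'_j)}^2=M\sum_j\big(1-\abs{\mu_j(\chi)}^2\big)\le\delta .
\]
Integrating over all $\chi$, we get $\EE(1-\psi(Y-Y'))\le1201\,\delta<\gamma^2/4$. If $\abs\A\ge2$, then $Y-Y'\notin U$ with probability at least $1/2$, and this contradicts \eqref{gap}.
\end{proof}

\begin{lem}\label{rank}
For each neighbourhood $U$ there is a neighbourhood $V$ such that, for every $M\ge1$, we have $MV\subset U+\Sigma(x)$ for some list $x$ of length at most $CM^{199}$.
\end{lem}
\begin{proof}
Choose $U'$ with $2U'\subset U$. Let $W$ be given by Lemma~\ref{seven} for $U'$, and $V$ by Lemma~\ref{reduce} for $W$. If $v$ is a list of length $n$ in $V$, then $j$ applications of Lemma~\ref{reduce} give
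\[
Q(v)\subset y+2^jW+2^jQ(v''),
\]
where $v''$ has length at most $(24/25)^jn$. Hence
\[
\log N(Q(v),U')\le C2^{7j}+(24/25)^j\,n\log(2^j+1).
\]
Take $j=\lfloor\frac18\log_2n\rfloor$. Since $\frac18\log_2(25/24)>0.007$, we find $\log N(Q(v),U')\le Cn^{0.995}$.

Let now $x$ be a $U$-dissociated list of length $k$ in $MV$. The set $Q(x)$ has $2^k$ points, no two of which lie in the same translate of $U'$. It is contained in $Q(v)$ for a list $v$ of length $kM$ in $V$. Thus $k\log2\le C(kM)^{0.995}$, that is, $k\le CM^{199}$. The claim follows from \eqref{maximal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{growth}]
Fix an integer $J\ge200/\alpha$. Starting from $U_0=U$, let $U_{j+1}$ be given by Lemma~\ref{rank} for $U_j$. Given $M$, put $n=\lceil M^{1/J}\rceil$. For $j<J$ we have $nU_{j+1}\subset U_j+\Sigma(x^{(j)})$, where $x^{(j)}$ has length at most $Cn^{199}$. Therefore
\[
MU_J\subset n^JU_J\subset U+\sum_{j<J}n^j\,\Sigma(x^{(j)}).
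\]
The set $n^j\Sigma(x^{(j)})$ has at most $(2n^j+1)^{Cn^{199}}$ elements. Hence $\log N(MU_J,U)\le Cn^{200}\le CM^\alpha$.

To remove the constant, choose $V$ with $M_0V\subset U_J\cap U$. For $M\le M_0$ we have $N(MV,U)=1$. For $M>M_0$ we have $\log N(MV,U)\le C(2M/M_0)^\alpha$, which is at most $M^\alpha$ if $M_0$ is large enough.
\end{proof}

\subsection{Spectral measures and continuous characters}

For a neighbourhood $V$, consider the closed subset of $\Gamma$
\[
V^\circ=\{\chi\in\Gamma\mid\abs{\chi(v)-1}\le1\ \ \forall v\in V\}.
\]
If $\chi\in V^\circ$ and $x\in V$, then $\abs{\arg\chi(x)}\le\pi/3$, and so $\arg\chi(2x)=2\arg\chi(x)$. By induction,
\begin{equation}\label{doubling}
\abs{\arg\chi(x)}\le2^{1-j}\qquad\text{if }\chi\in V^\circ\text{ and }x,2x,4x,\dots,2^jx\in V .
\end{equation}
In particular, $V^\circ$ is an equicontinuous set of characters.

\begin{prop}\label{bochner}
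Let $\nu$ be the spectral measure of a continuous normalized invariant kernel $\psi(x-y)$. For each $\delta>0$ there is a neighbourhood $V$ with $\nu(V^\circ)\ge1-600\,\delta$.
\end{prop}
\begin{proof}
Set $k_i=\lceil24\cdot2^{i/10}\rceil$ and $\rho_i=10\cdot2^{-9i/20}$, and note that $k_i^2\rho_{i-1}=O(2^{-i/4})$. Choose $i_0$ so large that
\begin{equation}\label{izero}
32\,i^5/\delta^2\le2^{i/10}\quad\forall i>i_0,\qquad\sum_{i>i_0}32\,k_i^2\rho_{i-1}\le\frac12 .
\end{equation}
Let $W$ be given by Lemma~\ref{product} for $\psi$ and $\delta$. Let $V$ be given by Proposition~\ref{growth} for $W$ and $\alpha=1/10$, and shrink it so that $2(1-\psi)\le\delta\rho_{i_0}^2$ on $V$.

For a finite set $F\subset V$, let $O_F$ be the open set of the $\chi$ with $\max_{v\in F}\abs{\chi(v)-1}>1$. The complement of $V^\circ$ is the directed union of these sets, and $\nu$ is a Radon measure. So it is enough to prove that $\nu(O_F)\le600\delta$, and we may assume $\nu(O_F)>0$. For $\chi\in O_F$ let $v(\chi)$ be the first point of $F$, in a fixed order, with $\abs{\chi(v)-1}>1$. Let $m$ be the law of $v(\chi)$ under $\nu(\cdot\mid O_F)$. We use on $\Gamma$ the group seminorm
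\[
\abs\chi_m=\Big(\sum_vm(v)\abs{\chi(v)-1}^2\Big)^{1/2}.
\]

\emph{Step 1: most characters are predictable at every scale.} Let $S_i$ be the sum of $2^i$ independent terms $\sigma v$, where $v$ has law $m$ and, independently, $\sigma$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then
\begin{equation}\label{walk}
0\le\EE\chi(S_i)=\big(1-\abs\chi_m^2/4\big)^{2^i}\le\exp\big(-2^i\abs\chi_m^2/4\big).
\end{equation}
Let $i>i_0$. Since $S_i\in2^iV$, it lies in some translate of $W$ with probability at least $\exp(-2^{i/10})$. Condition on this event, and then apply Lemma~\ref{condition} with $\beta=\delta/(2i^2)$ and $s=2i$. By \eqref{izero} we obtain an event $\A_i$ with
\[
\PP(\A_i)\ge\exp(-2\cdot2^{i/10}),
\]
conditionally on which $S_i$ lies in a translate of $W$ and is $(\delta/(2i^2),2i)$-concentrated. Lemma~\ref{product} and monotone convergence give
\[
\int\prod_{i>i_0}\abs{\EE(\chi(S_i)\mid\A_i)}^2\,d\nu(\chi)\ge1-300\delta .
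\]
Moreover $\int\abs\chi_m^2\,d\nu(\chi)\le\delta\rho_{i_0}^2$ by the choice of $V$. By Markov's inequality, the set
\[
\Omega=\big\{\chi\ \big|\ \abs\chi_m\le\rho_{i_0}\ \text{ and }\ \abs{\EE(\chi(S_i)\mid\A_i)}\ge1/2\ \ \forall i>i_0\big\}
\]
satisfies $\nu(\Omega)\ge1-401\delta$.

\emph{Step 2: these characters are uniformly small at most points.} Let $i>i_0$. Suppose that $\Omega$ contains a list of length $k_i$ which is dissociated with respect to $\{\abs\chi_m\le\rho_i\}$. By \eqref{walk}, each nontrivial product $\chi$ of its members with exponents $0,\pm1$ satisfies
\[
\abs{\EE\chi(S_i)}\le\exp(-25\cdot2^{i/10})\le2^{-k_i}.
\]
Lemma~\ref{riesz} then gives $k_i<8(2\cdot2^{i/10}+1)$, which is false. By \eqref{maximal}, the set $\Omega$ is therefore within distance $\rho_i$ of $\Sigma(x^{(i)})$ for a list $x^{(i)}$ of at most $k_i$ characters.

We can now apply Lemma~\ref{chain} in the group $\Gamma$. It provides characters $d_{il}$, for $i>i_0$ and $l\le16k_i^2$, with $\abs{d_{il}}_m\le2\rho_{i-1}$. Each $\chi\in\Omega$ is an infinite product of them with exponents $0,\pm1$, converging at every point of the support of $m$. At such points
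\[
\sup_{\chi\in\Omega}\abs{\chi(v)-1}\le D(v):=\sum_{i,l}\abs{d_{il}(v)-1},
\]
and $\nor D_{L^2(m)}\le1/2$ by \eqref{izero}.

\emph{Step 3: conclusion.} For almost every $\chi\in O_F\cap\Omega$ we have $D(v(\chi))>1$. Hence $\nu(\Omega\mid O_F)\le m(D>1)\le1/4$. It follows that $\frac34\nu(O_F)\le\nu(\Gamma\setminus\Omega)\le401\delta$, as required.
\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{main}]
The implication i) $\Rightarrow$ ii) is Proposition~\ref{build}. A function as in ii) defines a kernel with margin $1$, so ii) $\Rightarrow$ iii). A continuous invariant kernel is uniformly continuous, so iii) $\Rightarrow$ iv), while iv) $\Rightarrow$ iii) follows from Lemma~\ref{average}. We are left with iii) $\Rightarrow$ i).

Fix $U$, $c$ and $m$ as in Definition~\ref{def:nuclear}. Take a continuous normalized invariant kernel with $\gamma=\gamma_K(U)>0$. By Proposition~\ref{bochner} there is a neighbourhood $W$ with $\nu(W^\circ)\ge1-\gamma^2/8$. Define a group seminorm on $G$ by
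\[
\abs x=\sup_{\chi\in W^\circ}\abs{\arg\chi(x)} .
\]
It is continuous by \eqref{doubling}, and $1-\psi(x)\le\abs x^2/2+\gamma^2/4$. In view of \eqref{gap},
\begin{equation}\label{inside}
\abs x\le\gamma/2\quad\Longrightarrow\quad x\in U .
\end{equation}

We next expand the elements of a neighbourhood in a rapidly convergent series. Choose $W'$ with $2W'\subset W$, and let $V$ be given by Proposition~\ref{growth} for $W'$ and $\alpha=1/(12(m+2))$. Let $v$ be a list of length $k$ in $V$, dissociated with respect to $\{\abs x\le2^{1-j}\}$. Cover $2^jkV$ by at most $\exp((2^jk)^\alpha)$ translates of $W'$. To each $x\in Q(v)$ assign $j+1$ of these translates, containing $x,2x,\dots,2^jx$ respectively. By \eqref{doubling}, two points with the same assignment are at distance at most $2^{1-j}$. Hence the assignment is injective, and
\[
k\log2\le(j+1)(2^jk)^\alpha .
\]
Since $\alpha\le1/2$, this gives $k\le k_j:=\lceil C2^{3\alpha j}\rceil$. By \eqref{maximal}, the set $V$ is within distance $2^{1-j}$ of $\Sigma(x^{(j)})$ for a list $x^{(j)}$ of length at most $k_j$. This remains true if $V$ is shrunk.

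Shrink $V$ so that $\abs v\le2^{1-j_0}$ on $V$, with $j_0$ to be chosen, and apply Lemma~\ref{chain}. Enumerate the resulting elements $d_{jl}$ as $d_1,d_2,\dots$ in order of increasing $j$, and put $\la_n=\abs{d_n}$. If $d_n$ has first index $j$, then $n\le C2^{6\alpha j}$ and $\la_n\le2^{3-j}$. Thus $n^{m+2}\la_n\le C2^{-j_0/2}$, with $C$ independent of $j_0$. For $j_0$ large enough we conclude that
\begin{equation}\label{decay}
\la_n\le\frac{c\gamma}4\,n^{-m-2}\qquad\forall n\ge1 ,
\end{equation}
and that each $v\in V$ is the sum, in the seminorm, of a series $\sum_nt_n(v)d_n$ with $t_n(v)\in\{0,\pm1\}$.

Finally, let $E$ be the space of finitely supported real functions on $V$, and $\Lambda$ the subgroup of integer valued ones. For $a\in\Lambda$ let $\varphi(a)=\sum_va(v)v$. For $a\in E$ let $\ell_n(a)=\sum_va(v)t_n(v)$ and
\[
p(a)^2=\sum_n\frac{\ell_n(a)^2}{2n^2},\qquad q(a)^2=\sum_n\Big(\frac{4n^2\la_n}\gamma\Big)^2\,\frac{\ell_n(a)^2}{2n^2}.
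\]
The canonical operator is a restriction of the diagonal operator with entries $4n^2\la_n/\gamma$, so $s_k(p,q)\le ck^{-m}$ by \eqref{decay}. The indicator function of a point of $V$ belongs to $\Lambda\cap B_p$, so $\varphi(\Lambda\cap B_p)\supset V$. If $a\in\Lambda\cap B_q$, the Cauchy--Schwarz inequality gives
\[
\abs{\varphi(a)}\le\sum_n\la_n\abs{\ell_n(a)}\le\Big(2\sum_nn^2\la_n^2\ell_n(a)^2\Big)^{1/2}=\frac\gamma2\,q(a)\le\frac\gamma2 ,
\]
and $\varphi(a)\in U$ by \eqref{inside}. Hence $G$ is nuclear.
\end{proof}

\section{Some Perspectives}\label{sec:disc}

\subsection{Thresholds for spectral estimators}

Given a normalized kernel and a sample $x_1,\dots,x_n$, the Tikhonov estimator of \cite{DRT} is
\[
X_n=\{x\mid F_n(x)\ge1-\tau\},\qquad F_n(x)=\scal{(T_n+\la)^{-1}T_nK_x}{K_x},
\]
where $T_n=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$, $\la>0$ and $0<\tau<1$. As $\la$ decreases to $0$, the quantity $1-F_n(x)$ decreases to the squared distance from $K_x$ to the span of the $K_{x_i}$. Hence the inclusion
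\[
X_n\subset\{x_1,\dots,x_n\}+U
\]
holds for all samples and all $\la$ if $\tau<\gamma_K(U)^2$. It fails for some sample and some $\la$ if $\tau>\gamma_K(U)^2$.

Theorem~\ref{main} can thus be read as follows. The group $G$ is nuclear if and only if, for every accuracy $U$, some uniformly continuous kernel and some fixed threshold exclude false positives outside $\{x_1,\dots,x_n\}+U$, whatever the data and the regularization parameter. This is a statement about guarantees which are uniform on the whole group. It does not preclude consistency on a fixed compact set, or with thresholds depending on the data.

\subsection{A Harmonic Analysis Point of View}

The Fourier--Stieltjes algebra $B(G)$ consists of the coefficients $f(x)=\scal{\pi(x)\xi}\zeta$ of continuous unitary representations. Suppose that $\nor\xi=1$, $f(0)=1$ and $f=0$ outside $U$. Then the kernel $\re\scal{\pi(x)\xi}{\pi(y)\xi}$ has margin at least $1/\nor\zeta$ at $U$. So \emph{$B(G)$ separates points from closed sets if and only if $G$ is nuclear}. This identifies the exact range of validity, among abelian groups, of a classical property of locally compact ones.

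Two questions are not settled here. One is to characterize the individual kernels which are completely separating on a given nuclear group. The other is the analogue of Theorem~\ref{main} for non-abelian groups, where our counting arguments do not apply.

\appendix

\section{Auxiliary Proofs}

None of the following lemmas uses Assumption~\ref{S}.

\subsection{Concentration by Conditioning}

\begin{lem}\label{condition}
Let $Y_1,\dots,Y_M$ be random elements of $G$ on a finite probability space, and let $\beta>0$ and $s\ge1$. There is an event $\A$ with $\PP(\A)\ge\exp(-4Ms/\beta^2)$, conditionally on which each $Y_j$ is $(\beta,s)$-concentrated.
\end{lem}
\begin{proof}
Regard $\Phi=(\hat Y_1,\dots,\hat Y_M)$ as a vector of norm $\sqrt M$ in the real Hilbert space underlying $L^2(\nu)^M$. For an event $\A$ of positive probability, let $R(\A)$ be the radius of the smallest ball containing $\Phi(\A)$. Put $\la=\beta^2/(4s)$, and choose $\A$ minimizing
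\[
R(\A)^2-\la\log\PP(\A).
\]
Comparison with the whole space gives $\PP(\A)\ge e^{-M/\la}$.

Let $z$ be the centre of the ball, $e$ a unit vector and $t>0$. On the part of $\A$ where $\scal{\Phi-z}e\ge t$, we have $\nor{\Phi-z-te}^2\le R(\A)^2-t^2$. By minimality,
\[
\PP\big(\scal{\Phi-z}e\ge t\mid\A\big)\le e^{-t^2/\la}.
\]
Integrating in $t$ and taking the supremum over $e$, we get $\nor{\EE(\Phi\mid\A)-z}\le\sqrt\la\le\beta/2$. The claim follows by taking $t=\beta/2$ and $e$ in the $j$-th copy of $L^2(\nu)$.
\end{proof}

\subsection{Dissociated Sets}

The next lemma is a version of Chang's bound on large spectra \cite{Chang}.

\begin{lem}\label{riesz}
Let $S$ be a random element of $G$ and $\A$ an event with $\PP(\A)\ge e^{-r}$. Let $\chi_1,\dots,\chi_k$ be characters with $\abs{\EE(\chi_j(S)\mid\A)}\ge1/2$ for all $j$. If $\abs{\EE\prod_j\chi_j(S)^{s_j}}\le2^{-k}$ for all nonzero $s\in\{0,\pm1\}^k$, then $k<8(r+1)$.
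\end{lem}
\begin{proof}
Choose $\omega_j$ of modulus one such that $t_j=\re(\omega_j\chi_j(S))$ has conditional mean at least $1/2$. By Jensen's inequality, $\EE\exp(\frac12\sum_jt_j)\ge e^{k/4-r}$. On the other hand, convexity gives $e^{t/2}\le\cosh(\frac12)(1+t\tanh\frac12)$ for $\abs t\le1$. Therefore
\[
\EE\exp\Big(\frac12\sum_jt_j\Big)\le e^{k/8}\,\EE\prod_j\Big(1+t_j\tanh\frac12\Big)\le2e^{k/8},
\]
since the expansion of the product in the $\prod_j\chi_j(S)^{s_j}$ has coefficient $1$ at $s=0$, and the moduli of its coefficients add up to at most $2^k$. Hence $k/8\le r+\log2$.
\end{proof}

\begin{lem}\label{chain}
Let $A$ be a subset of an abelian group with a group seminorm $\abs\cdot$. Let $(\rho_j)_{j\ge j_0}$ decrease to $0$, and let $(k_j)_{j>j_0}$ be a nondecreasing sequence of positive integers. Suppose that $\abs a\le\rho_{j_0}$ on $A$. Suppose also that, for each $j>j_0$, there is a list $x^{(j)}$ of length at most $k_j$ such that every point of $A$ is within distance $\rho_j$ of $\Sigma(x^{(j)})$.

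Then there are elements $d_{jl}$, for $j>j_0$ and $1\le l\le16k_j^2$, with $\abs{d_{jl}}\le2\rho_{j-1}$, such that each $a\in A$ is the sum in the seminorm of a series $\sum_j\big(\sum_lt_{jl}d_{jl}\big)$ with $t_{jl}\in\{0,\pm1\}$.
\end{lem}
\begin{proof}
Let $x^{(j_0)}$ be the empty list. The lists $x^{(j)}$ and $x^{(j-1)}$, padded with zeros, define a homomorphism $\phi_j$ from $\Z^{2k_j}$ to the group. Let $D_j$ be the set of the $z\in\{0,\pm1\}^{2k_j}$ with $\abs{\phi_j(z)}\le2\rho_{j-1}$.

A $\{0\}$-dissociated list of length $n$ in $D_j$ has $2^n$ distinct subset sums, all lying in $[-n,n]^{2k_j}$. Thus $n\le2k_j\log_2(2n+1)\le4k_j\sqrt n$, that is, $n\le16k_j^2$. Let $(d_{jl})_l$ be the image under $\phi_j$ of a maximal such list, padded with zeros. By \eqref{maximal}, $\phi_j(D_j)\subset\Sigma((d_{jl})_l)$.

Given $a\in A$, put $a_{j_0}=0$ and choose $a_j\in\Sigma(x^{(j)})$ with $\abs{a-a_j}\le\rho_j$. Then $a_j-a_{j-1}\in\phi_j(D_j)$, and the telescoping series $\sum_j(a_j-a_{j-1})$ converges to $a$.
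\end{proof}

\begin{thebibliography}{99}
\bibitem{Aus} L.~Au{\ss}enhofer. Contributions to the duality theory of abelian topological groups and to the theory of nuclear groups. \emph{Dissertationes Math.} 384, 1999.
\bibitem{Ban91} W.~Banaszczyk. \emph{Additive Subgroups of Topological Vector Spaces}. Lecture Notes in Math. 1466, Springer, 1991.
\bibitem{Ban93} W.~Banaszczyk. Rearrangement of series in nonnuclear spaces. \emph{Studia Math.} 107, 1993.
\bibitem{Beck} J.~Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica} 1, 1981.
\bibitem{CDTU} C.~Carmeli, E.~De Vito, A.~Toigo and V.~Umanit\`a. Vector valued reproducing kernel Hilbert spaces and universality. \emph{Anal. Appl.} 8, 2010.
\bibitem{Chang} M.-C.~Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113, 2002.
\bibitem{dLG} K.~de Leeuw and I.~Glicksberg. The decomposition of certain group representations. \emph{J. Analyse Math.} 15, 1965.
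\bibitem{DRT} E.~De Vito, L.~Rosasco and A.~Toigo. Learning sets with separating kernels. \emph{Appl. Comput. Harmon. Anal.} 37, 2014. arXiv:1204.3573.
\bibitem{DS} D.~L.~Donoho and P.~B.~Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49, 1989.
\bibitem{Levy} P.~L\'evy. \emph{Processus stochastiques et mouvement brownien}. Second edition, Gauthier-Villars, 1965.
\bibitem{Min} R.~A.~Minlos. Generalized random processes and their extension to a measure. \emph{Trudy Moskov. Mat. Obshch.} 8, 1959.
\bibitem{Mit} B.~S.~Mityagin. Approximate dimension and bases in nuclear spaces. \emph{Russian Math. Surveys} 16, 1961.
\bibitem{PT} A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} 97, 1986.
\bibitem{Pitt} L.~D.~Pitt. Local times for Gaussian vector fields. \emph{Indiana Univ. Math. J.} 27, 1978.
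\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA}, 2012.
\bibitem{RCR} A.~Rudi, G.~D.~Canas and L.~Rosasco. On the sample complexity of subspace learning. \emph{Proc. NIPS}, 2013. arXiv:1408.5032.
\bibitem{Rudin} W.~Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.
\bibitem{Sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13, 1972.
\bibitem{Sch} I.~J.~Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 1938.
\bibitem{Shelah} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.} 41, 1972.
\bibitem{ZGD} J.~Ziegel, D.~Ginsbourger and L.~D\"umbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588, 2022.
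\end{thebibliography}

\end{document}
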